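# SUFFICIENCY OF THE HAMILTONIAN CONDITION IN THE ABSENCE OF FOCAL POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobi's sufficiency theorem is extended to problems of Bolza whose Hamiltonian and initial cost are merely Lipschitz continuous near the extremal being tested. Consider a solution to Clarke's Hamiltonian inclusion that satisfies the Weierstrass condition and the initial transversality condition. If no neighboring solution with the same transversality condition ever meets it in the state space, it gives a strict strong local minimum, the terminal state being fixed. No Legendre condition, field of extremals or switching structure is required. The proof shows that a sharpened form of local optimality persists along continuous branches of uniformly isolated extremals. Applications are made to the Euler-Lagrange condition and to Hamiltonians that are finite maxima of $\mathcal C^{1,1}$ functions with directionally differentiable gradients. For the latter, quadratic growth in the initial state is characterized at extremals with finitely many transversal switching times, at which any number of controls may switch together.

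**Keywords.** Nonsmooth analysis, Hamiltonian condition, Jacobi condition, focal points, sufficient conditions, continuation, simultaneous switching.

## 1. Introduction

The Hamiltonian equations do two jobs in the classical calculus of variations. They single out the candidates for a minimum, and then, through Jacobi's theorem, the behavior of their neighboring solutions certifies that a candidate really is a minimum. Nonsmooth analysis has taken over the first job in great generality. The comparison of Hamiltonian and Euler-Lagrange inclusions by partial conjugation, undertaken by Rockafellar [1] and continued in [2], has clarified how the competing necessary conditions stand to each other. It does not say how far they are from optimality itself. We show here that the Hamiltonian inclusion can do the second job too, under Lipschitz continuity alone.

Consider the functional

$$J(x):=l\big(x(t_0),x(t_1)\big)+\int_{t_0}^{t_1}L\big(t,x(t),\dot x(t)\big)\,dt \tag{1.1}$$

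on the space $\mathcal A$ of *arcs*, the absolutely continuous functions $x:[t_0,t_1]\to\mathbb R^n$. As in [1], $L$ is Lebesgue-Borel measurable, is lower semicontinuous in $(x,v)$, and may take the value $\infty$, so problems of optimal control are included. A *strong local minimizer* is a local minimizer for the uniform norm $\|\cdot\|$. The Hamiltonian is

$$H(t,x,p):=\sup_v\{\langle p,v\rangle-L(t,x,v)\}. \tag{1.2}$$

By a *trajectory* we mean a pair of arcs $z=(x,p)$ satisfying Clarke's Hamiltonian condition [3],

$$\big(-\dot p(t),\dot x(t)\big)\in\overline\partial H\big(t,x(t),p(t)\big)\ \text{ for a.e. } t. \tag{1.3}$$

The trajectory $\bar z=(\bar x,\bar p)$ being tested is subject to two assumptions.

**(H)** For some integrable $k$, the function $H(t,\cdot,\cdot)$ is bounded in absolute value by $k(t)$ and Lipschitz continuous with constant $k(t)$ on a ball of fixed radius around $\bar z(t)$.

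**(W)** $L(t,\bar x,\dot{\bar x})=\langle\bar p,\dot{\bar x}\rangle-H(t,\bar x,\bar p)$ for a.e. $t$.

The second is the Weierstrass condition. It follows from (1.3) when $L$ is convex in $v$.

Two cases indicate what to hope for. In the fully convex case, (1.3) and transversality are already sufficient [4]. In the smooth case they are sufficient under the strengthened Legendre condition up to the first focal point. The following theorem needs neither full convexity nor smoothness.

**Theorem 1.1.** *Let the trajectory $\bar z$ satisfy* (H) *and* (W). *Let $\varphi$ be Lipschitz continuous near $\bar x(t_0)$, with $\bar p(t_0)\in\overline\partial\varphi(\bar x(t_0))$. Suppose that $\bar z$ has no focal points, in this sense: there exists $\varepsilon>0$ such that, for every $\tau\in[t_0,t_1]$, the only trajectory on $[t_0,\tau]$ that stays within $\varepsilon$ of $\bar z$ and satisfies*

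$$p(t_0)\in\overline\partial\varphi\big(x(t_0)\big),\qquad x(\tau)=\bar x(\tau) \tag{1.4}$$

*is $\bar z$ itself. Then $\bar x$ is a strict strong local minimizer of $\varphi(x(t_0))+\int L(t,x,\dot x)\,dt$ subject to $x(t_1)=\bar x(t_1)$.*

The neighboring trajectories may branch, merge, chatter or cross one another. They only have to avoid $\bar x$.

Earlier sufficiency results for nonsmooth Hamiltonians mostly follow one of two routes. One is to produce a verification function, as in the work of Zeidan [5], where a quadratic one is obtained for $\mathcal C^{1,1}$ Hamiltonians from a Riccati inequality. The other is to prescribe the structure of the extremal and show that the neighboring flow projects one-to-one onto the state space. This was done for simple switches by Agrachev, Stefani and Zezza [6] and Noble and Schättler [7], and for a double switch by Poggiolini and Spadini [8]. Piecewise regular and singular extremals have recently been treated in [9], [10], and quadratic conditions for broken extremals are developed in [11]. We know of no earlier Jacobi theorem that assumes only (H). Some hypothesis beyond (1.3) is needed even on short intervals; see Example 4.4 and also [12].

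The idea that a minimum survives a deformation as long as it remains an isolated critical point is due to Bobylev (see [13]). It was developed for continuous functions on metric spaces by Ioffe and Schwartzman [14], and Lemma 3.3 below adapts their potential well argument. The abstract theory does not apply as it stands. The functional $J$ need not be continuous, the Palais-Smale condition can fail when $L$ is not strictly convex in $v$, and our hypothesis says nothing about adjoint arcs far from $\bar p$. We get around this by conjugating $H$ over a ball of costates only, and by using the weak closedness that the convexification in (1.3) provides.

After some background in Section 2, the continuation theorem is proved in Section 3. Section 4 derives Theorem 1.1, a version with both endpoints fixed, and a new case in which the Hamiltonian condition implies the Euler-Lagrange condition. Section 5 gives a necessary and sufficient test for extremals with transversal switches of any multiplicity. Necessity is claimed only in that setting. Active state constraints, which violate (H), are not treated.

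## 2. Hamiltonian Background

We write $\partial$ for basic (limiting) subgradients, $\overline\partial$ for Clarke subgradients and "con" for convex hull. Subgradients and $\nabla$ never refer to $t$. With $\Omega(a,b):=(b,-a)$, condition (1.3) reads $\dot z\in\Omega\,\overline\partial H(t,z)$. Since $H$ is convex in $p$, it implies [3, Prop. 2.5.3]

$$\dot x(t)\in\partial_pH\big(t,x(t),p(t)\big)\ \text{ for a.e. } t. \tag{2.1}$$

An *extremal* for $(H,l)$ is a trajectory with $(p(t_0),-p(t_1))\in\overline\partial l(x(t_0),x(t_1))$. We give $\mathcal A$ the complete norm $\|x\|_{\mathcal A}=|x(t_0)|+\|\dot x\|_1$, which dominates $\|x\|$.

We work with a family $(H_s,l_s)$ indexed by a compact interval $S$, and with extremals $\bar z_s=(\bar x_s,\bar p_s)$ that depend continuously on $s$ in the uniform norm. Radii $r,\delta>0$ and an integrable function $k$ are fixed, and the following is assumed.

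**(A1)** $H_s$ is measurable in $t$ and convex in $p$. On the set
$$D_s(t):=\{(x,p)\mid |x-\bar x_s(t)|<2r,\ |p-\bar p_s(t)|<2\delta\}$$
it is bounded in absolute value by $k(t)$ and Lipschitz continuous with constant $k(t)$. The function $l_s(x_0,x_1)$ is Lipschitz continuous, uniformly in $s$, where $|x_i-\bar x_s(t_i)|<2r$ for $i=0,1$.

**(A2)** For each $s$ and a.e. $t$, if $s^\nu\to s$ and $z^\nu\to z\in D_s(t)$, then $H_{s^\nu}(t,z^\nu)\to H_s(t,z)$, and every cluster point of a sequence $y^\nu\in\overline\partial H_{s^\nu}(t,z^\nu)$ lies in $\overline\partial H_s(t,z)$. The same holds for $l_s$.

The Hamiltonian part of (A2) holds, for instance, if $H_s(t,z)=\max_{u\in U}h(s,t,z,u)$ with $U$ compact and $h$, $\nabla_zh$ continuous in $(s,z,u)$.

Define the *truncated* Lagrangian and functional by

$$L^\delta_s(t,x,v):=\max_{|p-\bar p_s(t)|\le\delta}\{\langle p,v\rangle-H_s(t,x,p)\},\qquad F_s(x):=l_s\big(x(t_0),x(t_1)\big)+\int_{t_0}^{t_1}L_s^\delta(t,x,\dot x)\,dt. \tag{2.2}$$

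By (2.1), the maximum along $\bar x_s$ is attained at $\bar p_s$. Hence, if $H_s$ arises from a Lagrangian by (1.2) and (W) holds, the corresponding functional $J_s$ satisfies

$$J_s\ge F_s\ \text{ near }\bar x_s,\qquad J_s(\bar x_s)=F_s(\bar x_s). \tag{2.3}$$

A strong local minimum of $F_s$ at $\bar x_s$ is thus a sharpened form of one for $J_s$. Put $G_s(x):=F_s(x)-F_s(\bar x_s)$.

**Proposition 2.1.** *There is a constant $C>0$ such that, for all $s\in S$, $\theta\in[0,1]$ and $x=\bar x_s+\xi$ with $\|\xi\|\le r$,*

$$G_s(x)\ge-C\|\xi\|,\qquad G_s(\bar x_s+\theta\xi)\le\theta G_s(x)+C\|\xi\|,\qquad \big|G_s(x)-\delta\|\dot x\|_1\big|\le C. \tag{2.4}$$

*Moreover, as $s'\to s$, one has uniformly in such $x$ that*

$$|F_{s'}(x)-F_s(x)|\le o(1)\,\big(1+\|\dot x\|_1\big). \tag{2.5}$$

**Proof.** Let $h(t,q):=H_s(t,\bar x_s,\bar p_s+q)-H_s(t,\bar x_s,\bar p_s)-\langle q,\dot{\bar x}_s\rangle$. By (2.1) we have $0\le h(t,q)\le2k(t)|q|$. The functional

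$$E(\xi):=\int\max_{|q|\le\delta}\{\langle q,\dot\xi\rangle-h(t,q)\}\,dt$$

is therefore convex and nonnegative, vanishes at $0$, and differs from $\delta\|\dot\xi\|_1$ by at most $2\delta\|k\|_1$. Replacing $x$ by $\bar x_s$ in the arguments of $H_s$ and $l_s$ gives

$$G_s(x)=E(\xi)+\int\langle\bar p_s,\dot\xi\rangle\,dt+O(\|\xi\|).$$

The integral is $O(\|\xi\|)$ by integration by parts, since $|\dot{\bar p}_s|\le k$. This yields (2.4).

By (A2), for a.e. $t$ the functions $H_{s'}(t,x,\bar p_{s'}(t)+q)$ converge to $H_s(t,x,\bar p_s(t)+q)$ uniformly for $|x-\bar x_s(t)|\le r$ and $|q|\le\delta$. The functions $l_{s'}$ converge in the same way. Dominated convergence and $\|\bar p_{s'}-\bar p_s\|\to0$ then give (2.5). □

The next fact is the usual closure property of convex-valued inclusions.

**Proposition 2.2.** *Let $s^\nu\to s$ and $\lambda^\nu\to0$, and let $z^\nu$ be pairs of arcs with $\limsup\|x^\nu-\bar x_s\|\le r$ and $\limsup\|p^\nu-\bar p_s\|\le\delta$. Suppose $\|\dot z^\nu-\Omega y^\nu\|_1\to0$, where $y^\nu(t)$ lies in the closed convex hull of the sets $\overline\partial H_{s^\nu}(t,z)$ with $|z-z^\nu(t)|\le\lambda^\nu$. Then a subsequence of $z^\nu$ converges uniformly to a trajectory for $H_s$.*

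**Proof.** Eventually $|y^\nu|\le k$. Along a subsequence, therefore, $z^\nu\to z$ uniformly and $y^\nu\to y$ weakly in $\mathcal L^1$, with $\dot z=\Omega y$. By (A2), the distance from $y^\nu(t)$ to the closed convex set $\overline\partial H_s(t,z(t))$ tends to $0$ for a.e. $t$. Mazur's lemma puts $y(t)$ in that set. □

## 3. The Continuation Theorem

**Theorem 3.1.** *Assume* (A1), (A2) *and the following isolation property.*

**(A3)** *For each $s\in S$, every extremal for $(H_s,l_s)$ with $\|x-\bar x_s\|\le r$ and $\|p-\bar p_s\|\le\delta$ has $x=\bar x_s$ and $\|p-\bar p_s\|<\delta$.*

*If $\bar x_s$ is a strong local minimizer of $F_s$ for one $s\in S$, then it is a strict strong local minimizer of $F_s$ for every $s\in S$.*

The proof uses three lemmas and a smoothing performed on the Hamiltonian side. For small $\lambda>0$, let $H_s^\lambda(t,\cdot,\cdot)$ and $l_s^\lambda$ be the convolutions of $H_s(t,\cdot,\cdot)$ and $l_s$ with a smooth probability density supported in the ball of radius $\lambda$. Set

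$$F_s^\lambda(x):=l_s^\lambda\big(x(t_0),x(t_1)\big)+\int\max_{|q|\le\delta}\Big\{\langle\bar p_s+q,\dot x\rangle-H_s^\lambda(t,x,\bar p_s+q)-\tfrac\lambda2|q|^2\Big\}dt. \tag{3.1}$$

After enlarging $C$, we have $|F_s^\lambda-F_s|\le C\lambda$ where $\|x-\bar x_s\|\le r$.

The maximizer $q$ in (3.1) is unique. The integrand is therefore $\mathcal C^1$ in $(x,\dot x)$, with gradient $(-\nabla_xH_s^\lambda(t,x,\bar p_s+q),\ \bar p_s+q)$; compare [1, Thm. 1.1]. Hence $F^\lambda_s$ is Lipschitz continuous for $\|\cdot\|_{\mathcal A}$ and has a Gâteaux derivative $DF_s^\lambda(x)\in\mathcal A^*$. By dominated convergence, $x\mapsto DF_s^\lambda(x)y$ is continuous in that norm for each $y\in\mathcal A$. Finally, let

$$N_s(x):=\max\{\|x-\bar x_s\|,\ G_s(x)\}.$$

**Lemma 3.2.** *There exists $r_0\in(0,r]$ with this property. For each $\varepsilon>0$ there exists $\sigma(\varepsilon)>0$ such that $\|DF_s^\lambda(x)\|_{\mathcal A^*}>\sigma(\varepsilon)$ whenever*

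$$s\in S,\qquad\lambda\le\sigma(\varepsilon),\qquad\|x-\bar x_s\|\le r_0,\qquad N_s(x)\ge\varepsilon.$$

**Proof.** Take any $s$, $\lambda$ and $x=\bar x_s+\xi$ with $\|\xi\|\le r$, and let $\eta:=\|DF_s^\lambda(x)\|_{\mathcal A^*}$. Write

$$DF_s^\lambda(x)y=\langle e_0,y(t_0)\rangle+\int\langle e,\dot y\rangle\,dt,\qquad|e_0|\le\eta,\quad|e(t)|\le\eta.$$

Let $q(t)$ be the maximizer in (3.1). By the du Bois-Reymond lemma, $p:=\bar p_s+q-e$ agrees a.e. with an arc satisfying

$$\dot p=-\nabla_xH_s^\lambda(t,x,p+e),\qquad\big(p(t_0)+e_0,-p(t_1)\big)=\nabla l_s^\lambda\big(x(t_0),x(t_1)\big). \tag{3.2}$$

The maximality of $q$ gives

$$\dot x=\nabla_pH_s^\lambda(t,x,p+e)+(\lambda+\mu)q, \tag{3.3}$$

where $\mu\ge0$ is integrable and vanishes wherever $|q|<\delta$. We consider sequences of such data with $\lambda\to0$ and $\eta\to0$, suppressing the index.

(a) *If $\int\mu\to0$, then along a subsequence $\|\xi\|\to0$ and $\mu=0$.* We may assume $s\to s^*$. By (3.2), (3.3) and Proposition 2.2, a subsequence of $(x,p)$ converges uniformly to a trajectory $(x^*,p^*)$ for $H_{s^*}$. This is an extremal by (3.2) and (A2), and it satisfies the bounds in (A3). Therefore $x^*=\bar x_{s^*}$ and $\|p^*-\bar p_{s^*}\|<\delta$. Since $q=p-\bar p_s+e$, eventually $|q|<\delta$ a.e., and then $\mu=0$.

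(b) *If $\|\xi\|\to0$, then $\int\mu\to0$.* Write $\dot\xi=u+\mu q$, where

$$u:=\nabla_pH_s^\lambda(t,x,\bar p_s+q)+\lambda q-\dot{\bar x}_s,\qquad|u|\le2k+\lambda\delta.$$

Convexity in $p$ and (2.1) give

$$\langle q,u\rangle\ge H_s^\lambda(t,x,\bar p_s+q)-H_s^\lambda(t,x,\bar p_s)-\langle q,\dot{\bar x}_s\rangle\ge-2k\,(\lambda+\|\xi\|).$$

Consequently

$$\int\langle p-\bar p_s,\dot\xi\rangle\,dt=\int\langle q-e,\,u+\mu q\rangle\,dt\ \ge\ \delta(\delta-\eta)\int\mu\,dt-o(1).$$

The left side tends to $0$ by integration by parts, since $p-\bar p_s$ is bounded and its derivative is bounded by $2k$. This proves (b).

Together, (a) and (b) furnish $r_0\in(0,r]$ such that $\mu=0$ whenever $\lambda$, $\eta$ and $\|\xi\|$ are all at most $r_0$. Suppose the lemma fails for this $r_0$ and some $\varepsilon$. There is then a sequence with $\lambda\to0$, $\eta\to0$, $\|\xi\|\le r_0$ and $N_s(x)\ge\varepsilon$. Eventually $\mu=0$, so by (a) we may assume $\|\xi\|\to0$. Substituting $\dot x=\dot{\bar x}_s+\dot\xi$ in (3.1), we get

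$$G_s(x)\le\int\langle p+e,\dot\xi\rangle\,dt+o(1).$$

The term in $p$ tends to $0$ by integration by parts. The term in $e$ tends to $0$ because $\dot\xi=u$ is bounded in $\mathcal L^1$. Thus $N_s(x)\to0$, a contradiction. □

**Lemma 3.3.** *There exists $r_1\in(0,r_0/4]$, independent of $s$, such that if $\bar x_s$ is a strong local minimizer of $F_s$, then $G_s(x)\ge0$ whenever $\|x-\bar x_s\|\le r_1$.*

**Proof.** Put $a_0=r_0/4$, $c=a_0\sigma(a_0)$ and $r_1=\min\{a_0,\ c/(2C)\}$. Drop the index $s$ and write $\xi=x-\bar x$. Choose $\rho\in(0,a_0)$ such that $G\ge0$ where $\|\xi\|\le2\rho$.

The numbers in Lemma 3.2 can always be decreased, so we may take $\sigma(\rho)\le\sigma(a_0)$. Consider any $\varepsilon\in(0,\rho)$ with $4\varepsilon<\rho\sigma(\rho)$, and take $\sigma(\varepsilon)\le\sigma(\rho)$. Fix $\lambda\le\sigma(\varepsilon)$ with $C\lambda\le\varepsilon$. Then $g:=F^\lambda-F(\bar x)$ satisfies $|g-G|\le\varepsilon$.

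On the open subset $\{\|\xi\|<r_0\}$ of $\mathcal A$ there is a locally Lipschitz vector field $V$ with $\|V\|_{\mathcal A}\le1$, $Dg(x)V(x)\le0$, and

$$Dg(x)V(x)\le-\sigma(a)\ \text{ when }N(x)\ge a,\qquad\text{for }a=\varepsilon,\ \rho,\ a_0. \tag{3.4}$$

Indeed, near each point a constant vector meets these requirements, by Lemma 3.2 and the continuity of $N$ and $Dg(\cdot)y$. The vector $0$ serves where $N<\varepsilon$. A locally Lipschitz partition of unity joins these vectors.

Along the integral curves of $V$ the function $g$ does not increase, and a curve can cease to exist only by reaching $\|\xi\|=r_0$. For $a=\rho$ or $a=a_0$, a curve that passes from $\|\xi\|\le a$ to $\|\xi\|=2a$ lowers $g$ by at least $a\sigma(a)$.

Call a point *held* if its forward curve exists for all time and has $g\ge-\varepsilon$ throughout. Every point with $N<\varepsilon$ is held. For $g<2\varepsilon$ at such a point, while $g\ge-\varepsilon$ as long as $\|\xi\|\le2\rho$, and reaching $\|\xi\|=2\rho$ would lower $g$ by more than $4\varepsilon$. Conversely, by (3.4), the curve from a held point must enter the open set $\{N<\varepsilon\}$. The held points are thus exactly those whose curves enter this set. They form an open set containing $\bar x$.

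Now suppose $\|\xi\|\le r_1$ and $G(x)<0$. By (2.4) we have $g\le c/2+\varepsilon$ on the segment from $\bar x$ to $x$. The curve from a held point of the segment lowers $g$ by at most $c/2+2\varepsilon<c$, so it stays within uniform distance $2a_0$ of $\bar x$. By continuous dependence, the curve from a limit of such points obeys the same bound and has $g\ge-\varepsilon$. The limit is therefore held.

The held points of the segment are thus both open and closed in it. Hence $x$ is held, and $G(x)\ge-2\varepsilon$. Since $\varepsilon$ can be arbitrarily small, this contradicts $G(x)<0$. □

**Lemma 3.4.** *Let $B\subset\mathcal A$ be a closed ball for the uniform norm, contained in $\{x\mid\|x-\bar x_s\|\le r_0\}$. If a minimizing sequence for $F_s$ on $B$ stays in a smaller concentric ball, then it converges uniformly to $\bar x_s$, and $\bar x_s$ minimizes $F_s$ on $B$.*

**Proof.** The infimum is finite by (2.4). Let $x^\nu$ be the sequence and take $\lambda^\nu\searrow0$. Then $x^\nu$ minimizes $F_s^{\lambda^\nu}$ on $B$ to within $o(1)$. Ekeland's principle [15] gives $\tilde x^\nu\in B$ with $\|\tilde x^\nu-x^\nu\|_{\mathcal A}\to0$ that minimizes $F_s^{\lambda^\nu}+o(1)\|\cdot-\tilde x^\nu\|_{\mathcal A}$ on $B$. These points are eventually interior to $B$, so $DF_s^{\lambda^\nu}(\tilde x^\nu)\to0$ in norm. Lemma 3.2 gives $\|x^\nu-\bar x_s\|\to0$, and then (2.4) gives $\inf_BG_s\ge0$. □

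**Proof of Theorem 3.1.** Let $S_0$ be the set of $s$ for which $\bar x_s$ is a strong local minimizer of $F_s$.

Suppose $s^\nu\in S_0$, $s^\nu\to s$ and $\|x-\bar x_s\|<r_1$. Since $|\dot{\bar x}_{s^\nu}|\le k$, Lemma 3.3 and Proposition 2.1 give

$$F_s(x)=\lim F_{s^\nu}(x)\ge\liminf F_{s^\nu}(\bar x_{s^\nu})=\liminf F_s(\bar x_{s^\nu})\ge F_s(\bar x_s).$$

Hence $S_0$ is closed.

Next let $s\in S_0$. Lemmas 3.3 and 3.4, applied to the ball of radius $r_1$ around $\bar x_s$, show that the local minimum is strict and that

$$\beta:=\inf\{G_s(x)\mid r_1/4\le\|x-\bar x_s\|\le r_1/2\}>0.$$

Let $B$ be the closed ball of radius $r_1/2$ around $\bar x_s$, and let $s'$ be near $s$. By (2.4), the arcs $x\in B$ with $F_{s'}(x)\le F_{s'}(\bar x_s)+\beta/2$ are bounded in $\mathcal A$, uniformly in $s'$. By (2.5) they satisfy $G_s(x)<\beta$ once $s'$ is close enough to $s$. They then lie within $r_1/4$ of $\bar x_s$.

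Lemma 3.4 now shows that $\bar x_{s'}$ lies in this smaller ball and minimizes $F_{s'}$ on $B$. Thus $S_0$ is open. Being nonempty, it is all of $S$. □

**Corollary 3.5.** *Assume* (A1)–(A3), *with each $H_s$ arising from a Lagrangian for which $\bar z_s$ satisfies* (W). *If for one $s$ the function $H_s$ is concave in $x$ and $l_s$ is convex, then $\bar x_s$ is a strict strong local minimizer of $J_s$ for every $s$.*

**Proof.** For that one $s$, take $p=\bar p_s(t)$ in (2.2). The subgradient inequalities for $-H_s(t,\cdot,\bar p_s(t))$ and $l_s$, with an integration by parts, give $G_s\ge0$. Apply Theorem 3.1 and (2.3). □

Thus a uniformly isolated branch of extremals followed from a convex problem stays locally optimal, however its switching structure changes along the way.

Convexification of subgradients is a drawback in necessary conditions, but here it cannot simply be discarded.

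**Example 3.6.** *Let $n=1$, $H_s\equiv0$ and $l_s(x_0,x_1)=\min\{x_0^2,\ s-x_0^2\}$ for $s\in[0,1]$. If transversality is stated with basic subgradients, the only extremal is $z\equiv0$, for every $s$. The arc $x\equiv0$ is a strong local minimizer of $F_1$ but not of $F_0$.*

## 4. Application to Jacobi's Condition

We now take the terminal time as the parameter. The result allows several adjoint arcs, provided they stay away from the boundary of the tube.

**Theorem 4.1.** *Let $\bar z$ be a trajectory such that the bounds in* (H) *hold where $|x-\bar x(t)|<2r$ and $|p-\bar p(t)|<2\delta$. Let $\varphi$ be Lipschitz continuous within distance $2r$ of $\bar x(t_0)$, with $\bar p(t_0)\in\overline\partial\varphi(\bar x(t_0))$. Suppose that, for every $\tau\in[t_0,t_1]$, each trajectory on $[t_0,\tau]$ that satisfies* (1.4), *$|x-\bar x|\le r$ and $|p-\bar p|\le\delta$ has $x=\bar x$ and $|p-\bar p|<\delta$ throughout. Then $\bar x$ is a strict strong local minimizer of the truncated functional* (2.2) *with*

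$$l(x_0,x_1)=\varphi(x_0)-\langle\bar p(t_1),x_1\rangle+2\delta|x_1-\bar x(t_1)|. \tag{4.1}$$

**Proof.** For $s\in[t_0,t_1]$, let $H_s(t,\cdot,\cdot)$ equal $H(t,\cdot,\cdot)$ when $t\le s$ and $0$ when $t>s$. Put

$$\bar z_s(t)=\bar z(\min\{t,s\}),\qquad l_s(x_0,x_1)=\varphi(x_0)-\langle\bar p(s),x_1\rangle+2\delta|x_1-\bar x(s)|.$$

Then $\bar z_s$ is an extremal and (A1) holds. So does (A2), because $H_{s'}(t,\cdot,\cdot)=H_s(t,\cdot,\cdot)$ for $t\ne s$ and $s'$ near $s$.

An extremal for $(H_s,l_s)$ is constant on $[s,t_1]$. If $|p(s)-\bar p(s)|\le\delta$, its transversality condition forces $x(s)=\bar x(s)$. Our hypothesis therefore gives (A3).

Take $s=t_0$. The hypothesis for $\tau=t_0$ says that $\overline\partial\varphi(\bar x(t_0))$ misses the sphere of radius $\delta$ around $\bar p(t_0)$. This set is compact and convex and contains the center, so it lies inside the sphere. Hence $\varphi-\langle\bar p(t_0),\cdot\rangle$ has a Lipschitz constant less than $\delta$ near $\bar x(t_0)$. Writing $x_i=x(t_i)$, we get for $x$ near $\bar x_{t_0}$ that

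$$\begin{aligned}F_{t_0}(x)&=\varphi(x_0)-\langle\bar p(t_0),x_0\rangle+\delta\|\dot x\|_1+2\delta|x_1-\bar x(t_0)|\\&\ge\varphi(x_0)-\langle\bar p(t_0),x_0\rangle+\delta|x_0-\bar x(t_0)|\ \ge\ F_{t_0}(\bar x_{t_0}).\end{aligned}$$

Theorem 3.1 carries this minimum to $s=t_1$. □

**Proof of Theorem 1.1.** The hypotheses of Theorem 4.1 hold for all small $r$ and $\delta$. Apply (2.3) and restrict to arcs with $x(t_1)=\bar x(t_1)$. □

Jacobi's original formulation concerns the trajectories issuing from a single point. It holds under a nondegeneracy assumption at the initial time only.

**Corollary 4.2.** *Let the trajectory $\bar z$ satisfy* (H) *and* (W). *Assume that $H$ is continuous near $(t_0,\bar z(t_0))$ and that $H(t_0,\bar x(t_0),\cdot)$ is strictly convex near $\bar p(t_0)$. Suppose there exists $\varepsilon>0$ such that, for every $\tau\in(t_0,t_1]$, the only trajectory on $[t_0,\tau]$ within $\varepsilon$ of $\bar z$ having $x(t_0)=\bar x(t_0)$ and $x(\tau)=\bar x(\tau)$ is $\bar z$. Then $\bar x$ is a strict strong local minimizer of $\int L\,dt$ with both endpoints fixed.*

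**Proof.** Fix a small $\delta<\varepsilon/2$, put $\varphi(x)=\langle\bar p(t_0),x\rangle+\frac\delta2|x-\bar x(t_0)|$, and write $(\xi,\pi)=z-\bar z$. We verify the hypothesis of Theorem 4.1 for small $r$. Trajectories with $\xi(t_0)=0$ comply with it: by assumption if $\tau>t_0$, and because $|\pi(t_0)|\le\delta/2$ if $\tau=t_0$.

If no $r$ works, there are thus trajectories on intervals $[t_0,\tau^\nu]$ with

$$\sup|\xi^\nu|\to0,\quad|\pi^\nu|\le\delta,\quad\xi^\nu(\tau^\nu)=0\ne\xi^\nu(t_0),\quad\pi^\nu(t_0)=\tfrac\delta2\,\xi^\nu(t_0)/|\xi^\nu(t_0)|.$$

We may assume $\pi^\nu(t_0)\to\pi_0\ne0$ and $\tau^\nu\to\tau$. If $\tau>t_0$, Proposition 2.2 gives a trajectory with $\xi\equiv0$ and $\pi(t_0)=\pi_0$ on an initial interval. This is excluded by assumption.

If $\tau=t_0$, we use (2.1) and the upper semicontinuity of convex subgradients [16, Thm. 24.5]. On $[t_0,\tau^\nu]$, the velocities $\dot x^\nu$ and $\dot{\bar x}$ approach uniformly the subgradient sets of $H(t_0,\bar x(t_0),\cdot)$ at $\bar p(t_0)+\pi_0$ and $\bar p(t_0)$, respectively. Strict convexity then gives $\langle\pi^\nu(t_0),\dot\xi^\nu\rangle>0$ a.e. for large $\nu$. Hence $\langle\pi^\nu(t_0),\xi^\nu\rangle$ stays positive, contrary to $\xi^\nu(\tau^\nu)=0$. □

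This applies, for example, to locally Lipschitz Riemannian metrics, where the classical Jacobi equation is unavailable.

We next return to the question in [1] of when the Hamiltonian condition implies the Euler-Lagrange condition. In the absence of focal points, no composite representation of $L$ is needed.

**Corollary 4.3.** *Under the hypotheses of Theorem 1.1, if $L$ is convex in $v$, then*

$$\dot{\bar p}(t)\in\operatorname{con}\big\{w\ \big|\ (w,\bar p(t))\in\partial L\big(t,\bar x(t),\dot{\bar x}(t)\big)\big\}\ \text{ for a.e. } t. \tag{4.2}$$

**Proof.** We first record two facts for fixed $t$. Suppose $p\in\partial_vL(x,v)$, with $H$ Lipschitz continuous near $\{x\}\times\{p'\mid|p'-p|\le\delta\}$. By a translation and the subtraction of an affine function, normalize to $x=v=p=0$ and $L(0,0)=0$. Then $H(0,\cdot)\ge H(0,0)=0$. By [16, Thm. 16.4], the truncation centered at $p=0$ is

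$$L^\delta(x',v')=\min_u\{L(x',u)+\delta|v'-u|\}.$$

Because $L(x',u)\ge-H(x',0)$, any minimizing $u$ satisfies

$$\delta|v'-u|\le L^\delta(x',v')+H(x',0)=O(|x'|+|v'|). \tag{4.3}$$

(a) *$\partial L^\delta(0,0)\subset\partial L(0,0)$.* A proximal subgradient of $L^\delta$ at $(x',v')$ is one of $L$ at $(x',u)$. By (4.3), $u\to0$ and $L(x',u)\to0$ as $(x',v')\to0$.

(b) *If $(w,p)\in\partial L(x,v)$ and $H$ is Lipschitz continuous near $(x,p)$, then $(-w,v)\in\overline\partial H(x,p)$.* This is known, cf. [2], but the argument is short. By closedness of $\overline\partial H$ we may take $(w,p)$ to be proximal, and normalize also to $w=0$. If $0\notin\overline\partial H(0,0)$, separation and the mean value theorem give $(\xi,\pi)$ and $\rho>0$ such that

$$H(\theta\xi,q)\ge H(0,q-\theta\pi)+\theta\ge\theta\quad\text{for }|q|\le\rho\text{ and small }\theta>0.$$

Then $L^\rho(\theta\xi,0)\le-\theta$. By (4.3), $L(\theta\xi,u)\le-\theta$ for some $u=O(\theta)$. This contradicts the proximal subgradient inequality.

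For small $\delta$, Theorem 4.1 makes $\bar x$ a strong local minimizer for the Lagrangian $L^\delta$ and the endpoint function (4.1). Here $L^\delta$ is finite, has an integrable Lipschitz constant in $x$ and a bounded one in $v$. For such problems the theorem of Ioffe and Rockafellar [17] provides an arc $p$ that satisfies the transversality condition and (4.2), with $L^\delta$ and $p$ in place of $L$ and $\bar p$.

Since $L^\delta-\langle\bar p,v\rangle$ has Lipschitz constant $\delta$ in $v$, we have $\|p-\bar p\|\le\delta$. By (a), $p$ satisfies the inclusion for $L$ itself. By (b), $(\bar x,p)$ is a trajectory, and it satisfies (1.4). The absence of focal points forces $p=\bar p$. □

**Example 4.4.** *Let $\varphi=0$ and $\bar z\equiv0$. For $L=\frac12x^2$ with $|v|\le1$, we have $H=|p|-\frac12x^2$. The arc $\bar x$ is singular, and trajectories branch from $\bar z$ at every instant. Since $\frac d{dt}(xp)=|p|+x^2$, there are nevertheless no focal points. The same argument works for Fuller's Hamiltonian $p_1x_2+|p_2|-\frac12x_1^2$, where $\frac d{dt}\langle x,p\rangle=|p_2|+x_1^2$.*

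*For $L=-\frac12x^2$ with $|v|\le1$, the trajectory from $(\varepsilon,0)$ reaches $x=0$ after time $\varepsilon$. Here $\bar x$ is optimal on no interval.*

**Example 4.5.** *Trajectories that differ from $\bar z$ only in $p$ cannot be ignored. Let $L=|v|-|x|$, $\varphi=0$ and $\bar z\equiv0$, so that $H=|x|$ for $|p|\le1$. Every nearby trajectory that meets $\bar x$ has $x\equiv0$, although $p$ may vary. Yet $\bar x$ is not a strong local minimizer when $t_1-t_0>1$.*

## 5. Application to Optimal Control with Switching

For extremals with transversal switches, the absence of focal points can be checked on a positively homogeneous limit system, and the resulting test is exact.

Let $H=\max\{H_1,\dots,H_m\}$, and let $L(t,x,\cdot)$ be conjugate to $H(t,x,\cdot)$. Each $H_j$ is assumed continuous, convex in $p$, and of class $\mathcal C^{1,1}$ in $(t,x,p)$ near the graph of $\bar z$. Let $l(x_0,x_1)=\varphi(x_0)+\psi(x_1)$ with $\varphi,\psi\in\mathcal C^2$, and let $\bar z$ be an extremal. We make two further assumptions.

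**(S1)** There are a finite set $\Theta\subset(t_0,t_1)$, an index $j(t)$ that is locally constant off $\Theta$, and $\gamma>0$, such that
$$H_j(t,\bar z(t))\le H_{j(t)}(t,\bar z(t))-\gamma\operatorname{dist}(t,\Theta)\quad\text{for }t\notin\Theta,\ j\ne j(t).$$
The distance is read as $1$ if $\Theta$ is empty.

**(S2)** For a.e. $t$, the mapping $\nabla H_{j(t)}(t,\cdot)$ has a one-sided directional derivative $Q(t,\zeta)$ at $\bar z(t)$ in every direction $\zeta$.

Any number of the $H_j$ may be *tied* for the maximum at a time $\theta\in\Theta$.

Write $\zeta=(\xi,\pi)=z-\bar z$, and for $t\notin\Theta$ put

$$K_j(t,\zeta):=H_j(t,\bar z+\zeta)-H_{j(t)}(t,\bar z)-\langle\nabla H_{j(t)}(t,\bar z),\zeta\rangle.$$

The trajectories near $\bar z$ correspond to the solutions of

$$\dot\zeta=\Omega\sum\nolimits_j\alpha_j(t)\nabla K_j(t,\zeta), \tag{5.1}$$

where $\alpha(t)$ is a measurable probability vector carried by the indices that maximize $K_j(t,\zeta(t))$.

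For $\theta\in\Theta$, let $j^\pm=j(\theta\pm)$. For each tied index $j$, let $a_j^\pm$ be the one-sided derivatives of $K_j(t,0)$ at $\theta$, and let $b_j^\pm=\nabla K_j(\theta\pm,0)$. These vanish for $j=j^\pm$, while $\pm a_j^\pm\le-\gamma$ for the other tied indices. Define

$$\kappa_\theta(\sigma,\zeta):=\max_{j\text{ tied}}\{a_j^\pm\sigma+\langle b_j^\pm,\zeta\rangle\}\quad\text{for }\pm\sigma>0.$$

A *passage* at $\theta$ is a bounded solution on $\mathbb R$ of $d\zeta/d\sigma\in\Omega\,\partial_\zeta\kappa_\theta(\sigma,\zeta)$. It is constant near $-\infty$ and near $+\infty$, since only $j^-$ or $j^+$ is maximal there.

A *Jacobi field* starts with $\pi(t_0)=\nabla^2\varphi(\bar x(t_0))\xi(t_0)$, solves $\dot\zeta=\Omega Q(t,\zeta)$ off $\Theta$, and goes from $\zeta(\theta-)$ to $\zeta(\theta+)$ along a passage at each $\theta\in\Theta$.

**Theorem 5.1.** *In this setting, under* (S1) *and* (S2), *the following are equivalent.*

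(a) *There exists $c>0$ such that $J(x)\ge J(\bar x)+c|x(t_0)-\bar x(t_0)|^2$ for all arcs $x$ uniformly near $\bar x$.*

(b) *For every Jacobi field with $\xi(t_0)\ne0$, the component $\xi$ never vanishes, passages included, and*

$$\big\langle\xi(t_1),\ \pi(t_1)+\nabla^2\psi(\bar x(t_1))\xi(t_1)\big\rangle>0. \tag{5.2}$$

*These conditions imply that $\bar x$ is a strict strong local minimizer of $J$.*

The proof rests on an estimate that holds even if neighboring trajectories slide along a switching surface or cross it repeatedly.

**Lemma 5.2.** *There is a constant $M$ such that, for all small $\varepsilon>0$, every trajectory with $|\zeta(t_0)|\le\varepsilon$ satisfies $|\zeta(t)|\le M\varepsilon$ and can be continued to $t_1$.*

**Proof.** By (S1) there is a constant $C_1$ such that only $j(t)$ is maximal when $\operatorname{dist}(t,\Theta)>C_1|\zeta|$. Also,

$$|\dot\zeta|\le C_2|\zeta|+C_2\big(1-\alpha_{j(t)}(t)\big) \tag{5.3}$$

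for some constant $C_2$. Gronwall's inequality gives $\zeta=O(\varepsilon)$ up to the time $t'=\theta-R\varepsilon$, where $\theta$ is the first point of $\Theta$ and $R$ is a large constant.

Let $H_+=H_{j^+}$ and $d(t)=(H-H_+)(t,z(t))\ge0$. Then $d(t')=O(\varepsilon)$. For a.e. $t$, all the maximal functions $H_j(t,z(t))$ have the same derivative. Since $\Omega$ is skew-symmetric, it follows that

$$\dot d=\sum\nolimits_j\alpha_j\beta_j(t,z),\qquad\beta_j:=\partial_t(H_j-H_+)+\langle\nabla H_j,\Omega\nabla H_+\rangle.$$

Here $\beta_{j^+}\equiv0$, while $\beta_j(\theta,\bar z(\theta))=a_j^+\le-\gamma$ for the other tied indices.

Velocities are bounded. Hence there exists $h>0$, independent of $\varepsilon$, such that on $[t',\theta+h]$ only tied indices are maximal and $\dot d\le-\frac\gamma2(1-\alpha_{j^+})$. The integral of $1-\alpha_{j^+}$ over this interval is therefore $O(\varepsilon)$. Since $\theta-t'=O(\varepsilon)$, so is the integral of $1-\alpha_{j(t)}$. By (5.3), $\zeta=O(\varepsilon)$ up to time $\theta+h$.

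Repeat the argument at the remaining points of $\Theta$. The continuation to $t_1$ then follows from local existence for upper semicontinuous inclusions with compact convex values [18]. □

**Proof of Theorem 5.1.** *(b) implies (a).* Put $\varphi_c(x)=\varphi(x)-c|x-\bar x(t_0)|^2$. We claim that for small $c,\delta>0$, every trajectory with $p(t_0)=\nabla\varphi_c(x(t_0))$ and $0<|\xi(t_0)|\le\delta$ satisfies

$$\xi(t)\ne0\ \text{ for all }t,\qquad\big\langle\xi(t_1),\ p(t_1)+\nabla\psi(x(t_1))\big\rangle>0. \tag{5.4}$$

Otherwise, take violating trajectories $\zeta^\nu$ with $c^\nu\to0$ and $\varepsilon^\nu:=|\xi^\nu(t_0)|\to0$. By Lemma 5.2, $\zeta^\nu/\varepsilon^\nu$ is bounded. Thus only $j(t)$ is maximal outside windows $|t-\theta|\le R\varepsilon^\nu$, for some $R$.

Between the windows, the functions $\zeta^\nu/\varepsilon^\nu$ are equi-Lipschitz. By (S2) and dominated convergence, a subsequence converges there to a solution of $\dot\zeta=\Omega Q(t,\zeta)$.

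At each $\theta$, the functions $\sigma\mapsto\zeta^\nu(\theta+\varepsilon^\nu\sigma)/\varepsilon^\nu$ are bounded and equi-Lipschitz. For tied $j$, and uniformly for bounded $(\sigma,\zeta)$ with $\pm\sigma>0$,

$$\varepsilon^{-1}K_j(\theta+\varepsilon\sigma,\varepsilon\zeta)\to a_j^\pm\sigma+\langle b_j^\pm,\zeta\rangle,\qquad\nabla K_j(\theta+\varepsilon\sigma,\varepsilon\zeta)\to b_j^\pm. \tag{5.5}$$

Taking weak* limits of the weights, we see that a further subsequence converges locally uniformly to a passage. The two kinds of limits match at $\sigma=\pm R$. They form a Jacobi field with $|\xi(t_0)|=1$ that violates (b). This proves the claim.

By Lemma 5.2, the only trajectory with $p(t_0)=\nabla\varphi_c(x(t_0))$ and $\xi(t_0)=0$ is $\bar z$. Together with the first part of (5.4), this lets us apply Theorem 4.1 to $\varphi_c$, with $r=\delta$. Now keep $H$ and $\bar z$ fixed, and consider

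$$l_s(x_0,x_1)=\varphi_c(x_0)+\psi(x_1)+3s\delta|x_1-\bar x(t_1)|,\qquad s\in[0,1].$$

We have $\nabla\psi(\bar x(t_1))=-\bar p(t_1)$. So, up to an additive constant, $l_1$ locally majorizes the function (4.1) for $\varphi_c$ and agrees with it at the endpoints of $\bar x$. Thus $\bar x$ is a strong local minimizer of $F_1$.

For an extremal of $(H,l_s)$, the inner product in (5.4) equals $-3s\delta|\xi(t_1)|\le0$. The only extremal in the tube is therefore $\bar z$, and (A3) holds. Theorem 3.1 and (2.3), taken at $s=0$, give (a) and the strictness.

*(a) implies (b).* Solve (5.1) with arbitrary weights, not necessarily carried by the maximal indices. The function $\sum\alpha_jH_j$ is convex in $p$ and majorized by $H$, so $L(t,x,\dot x)\le\langle p,\dot x\rangle-\sum\alpha_jH_j(t,x,p)$. Equivalently,

$$L(t,x,\dot x)-L(t,\bar x,\dot{\bar x})\le\frac d{dt}\langle\bar p,\xi\rangle+\langle\pi,\dot\xi\rangle-\sum\nolimits_j\alpha_jK_j(t,\zeta). \tag{5.6}$$

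Take a Jacobi field $\zeta$ with $\xi(t_0)\ne0$, and let $\alpha^\theta(\sigma)$ be the weights of its passages. Let $\zeta^\varepsilon$ solve (5.1) from $\varepsilon\zeta(t_0)$. We use the weights $\alpha^\theta((t-\theta)/\varepsilon)$ in windows $|t-\theta|\le R\varepsilon$ with $R$ large, and full weight on $j(t)$ elsewhere. By (S2), (5.5) and the Lipschitz continuity of $Q(t,\cdot)$, the functions $\zeta^\varepsilon/\varepsilon$ converge to $\zeta$ on both time scales.

We compute the limit of $\varepsilon^{-2}\int\big(\langle\pi^\varepsilon,\dot\xi^\varepsilon\rangle-\sum\alpha_jK_j\big)dt$. If $\dot\zeta=\Omega y$, then

$$\langle\pi,\dot\xi\rangle=\tfrac12\tfrac d{dt}\langle\pi,\xi\rangle+\tfrac12\langle y,\zeta\rangle.$$

Between the windows, $\varepsilon^{-2}K_{j(t)}(t,\zeta^\varepsilon)\to\frac12\langle Q(t,\zeta),\zeta\rangle$. These intervals thus contribute just the increment of $\frac12\langle\pi,\xi\rangle$.

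In a passage, put $a=\sum\alpha_ja_j^\pm$, $y=\sum\alpha_jb_j^\pm$ and

$$\kappa(\sigma):=\kappa_\theta(\sigma,\zeta(\sigma))=\sigma a+\langle y,\zeta\rangle.$$

Then $\kappa\ge0$, $\kappa$ vanishes for large $|\sigma|$, and $\kappa'=a+\langle y,\Omega y\rangle=a$ a.e. on each half-line. Beyond the increment of $\frac12\langle\pi,\xi\rangle$, the passage up to a point $\sigma^*$ contributes

$$\int_{-\infty}^{\sigma^*}\big(\tfrac12\langle y,\zeta\rangle-\kappa\big)d\sigma=-\tfrac12\int_{-\infty}^{\sigma^*}(\sigma\kappa)'\,d\sigma=-\tfrac12\sigma^*\kappa(\sigma^*). \tag{5.7}$$

This is zero for a complete passage. Integrating (5.6) and expanding $\varphi$ and $\psi$, we find that $\limsup\varepsilon^{-2}[J(x^\varepsilon)-J(\bar x)]$ is at most half the left side of (5.2). Hence (a) implies (5.2).

Suppose finally that $\xi$ vanishes at some instant. Stop the construction there, reset $\pi^\varepsilon$ to $0$, and continue with full weight on $j(t)$. From then on $\zeta^\varepsilon=o(\varepsilon)$, so the remaining contribution is $o(\varepsilon^2)$. The increments of $\frac12\langle\pi,\xi\rangle$ cancel the quadratic term of $\varphi$. The upper limit is therefore at most $0$, plus the term (5.7) if the stop occurs at a point $\sigma^*$ of a passage. That term is nonpositive when $\sigma^*\ge0$.

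When $\sigma^*<0$, delay the last passage so that it stops at $\sigma=0$, by using the weights $\alpha^\theta(\sigma+\sigma^*)$ for $\sigma<0$. The limiting path of $\zeta$ is merely shifted in $\sigma$, while the contribution changes by $\sigma^*\int_{-\infty}^{\sigma^*}a\,d\sigma=\sigma^*\kappa(\sigma^*)$. It becomes $\frac12\sigma^*\kappa(\sigma^*)\le0$.

In every case $J(x^\varepsilon)-J(\bar x)\le o(\varepsilon^2)$, while $x^\varepsilon\to\bar x$ uniformly and $|x^\varepsilon(t_0)-\bar x(t_0)|=\varepsilon|\xi(t_0)|$. This contradicts (a). □

**Example 5.3.** *Consider the dynamics $\dot x=f_0+\sum_{i=1}^du_if_i$ with $|u_i|\le1$ and the running cost $c_0+\sum u_ic_i$, the data being $\mathcal C^2$ in $(t,x)$. With $h_i=\langle p,f_i\rangle-c_i$, the Hamiltonian $h_0+\sum_{i\ge1}|h_i|$ is a maximum of $2^d$ smooth functions. Theorem 5.1 applies whenever*

$$|h_i(t,\bar z(t))|\ge\gamma\operatorname{dist}(t,\Theta)\quad\text{for }i=1,\dots,d,$$

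*with $\gamma>0$ and $\Theta\subset(t_0,t_1)$ finite. Any number of controls may switch together, and the fields $f_i$ need not commute. At a simple switch the passage reduces to the familiar jump*

$$\zeta(\theta+)=\zeta(\theta-)+a^{-1}\langle b,\zeta(\theta-)\rangle\,\Omega b,\qquad a=a^-_{j^+},\quad b=b^-_{j^+}.$$

*At a multiple switch it may be nonlinear. In contrast to the method of* [8]*, the projected flow does not have to be shown invertible.*

**Example 5.4.** *Adding $\frac12|u|^2$ to the running cost in Example 5.3 gives a single $\mathcal C^{1,1}$ Hamiltonian with directionally differentiable gradient. Theorem 5.1 then applies to every extremal, with $m=1$ and $\Theta$ empty. No strict complementarity is needed, and no restriction is placed on the set of times at which the control bounds are active.*
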